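# NONNEGATIVE UNBIASED LOCAL ESTIMATORS OF ERROR MOMENTS.

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moment-oriented bootstrap is built on unbiased local estimators of the error moments. Its estimator of the fourth moment can be negative. We ask how many neighbouring observations are needed to estimate an even error moment $\mu_p$ by a nonnegative statistic that is unbiased for all error distributions. For independent errors and a locally constant regression function the answer is exactly $2p-2$, except that five observations suffice for $p=4$. The exception is the inequality of Problem 1 of the 1971 International Mathematical Olympiad. For a local polynomial of degree $d$, an equidistant design and arbitrarily heteroscedastic errors, the answer is of exact order $(d+1)p$. In a general linear model such an estimator exists if all leverages are at most $1/(5p^2)$. For a linear trend and identically distributed errors we give a six-point estimator of $\mu_4$ which is a perfect square. Finally, in the locally constant model we determine all finite sets of moments that a centred bootstrap distribution can reproduce without bias. The second and third moments form such a set, whereas the second, third and fourth do not.

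## 1 Introduction

Let $x_1<\dots<x_N$ be a window of consecutive points of an equidistant design, and let

$$Y_i=m(x_i)+\epsilon_i,\qquad 1\le i\le N. \tag{1.1}$$

We work under the following assumptions.

**(A1)** The errors are independent, with mean zero and finite moments $\mu_j(x_i)=E\epsilon_i^j$. Discrete and degenerate distributions are admitted.

**(A2)** On the window, $m$ is an unknown polynomial of degree at most $d$.

A *local estimator* is a measurable function $T(Y_1,\dots,Y_N)$. We distinguish two kinds of unbiasedness for $\mu_p$.

- $T$ is *unbiased* if $ET=\mu_p$ for all $m$ and all identically distributed errors.
- $T$ is *strongly unbiased* if there are constants $c_i$ with sum one such that $ET=\sum_i c_i\mu_p(x_i)$ for all $m$ and all errors that satisfy (A1).

The moment-oriented bootstrap of Bunke (1997), as analysed by Sommerfeld (1997), starts from

$$\tilde\mu_2=\tfrac12(Y_i-Y_{i-1})^2,\qquad \tilde\mu_3=\tfrac16(2Y_i-Y_{i-1}-Y_{i+1})^3,$$

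$$\tilde\mu_4=\tfrac1{12}(2Y_i-Y_{i-1}-Y_{i+1})^4-\tfrac18(Y_{i+2}+Y_{i-1}-Y_{i+1}-Y_i)^4. \tag{1.2}$$

It smooths these statistics and resamples from a centred distribution with the resulting moments. The first statistic is unbiased for $d=0$, and the other two are unbiased for $d=1$. Yet $\tilde\mu_4=-1/8$ when $(Y_{i-1},\dots,Y_{i+2})=(0,0,0,1)$, and no distribution has a negative fourth moment. Truncation at zero repairs the sign but creates a bias. This raises two questions.

- How long must the window be for an even moment to have a *nonnegative* unbiased estimator?
- Which moments can be estimated jointly without bias in such a way that a bootstrap distribution with the estimated moments always exists?

Without the sign constraint, the first question was answered for $d=0$ by Halmos (1946): $p$ observations are necessary and sufficient. Explicit estimators are given by Heffernan (1997) and, for multilevel models, by Ben-Moshe & Genesove (2026). Kline, Saggio & Sølvsten (2020) construct unbiased leave-out estimators of heteroscedastic variances.

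The sign constraint has been studied for variance components (LaMotte, 1973), for multinomial parameters (Hoeffding, 1984) and for functions of a mean (Jacob & Thiery, 2015). Two results are closest to ours. Saunderson, Chandrasekaran, Parrilo & Willsky (2012, theorem 4.2) prove a matrix theorem which yields a nonnegative strongly unbiased variance estimator in every linear model with leverages below $1/2$. Problem 1 of the 1971 International Mathematical Olympiad states that, for $N>2$,

$$\sum_{i=1}^N\prod_{j\ne i}(y_i-y_j)\ge0\quad\text{on }\mathbb R^N \tag{1.3}$$

if and only if $N=3$ or $N=5$; see Lax & Lax (1978). As we shall see, this settles windows of length $p+1$ for $d=0$. We know of no earlier determination of the minimal window for general $p$.

Section 2 contains the main result, the exact window length for $d=0$. Section 3 treats polynomial trends and general linear models, and section 4 answers the second question for $d=0$. A discussion follows in section 5. The proofs are collected in section 6, and the lemmas they use in section 7.

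## 2 Locally constant regression functions

**Theorem 2.1** *Assume (A1) and (A2) with $d=0$, and let $p\ge2$ be even. The following statements are equivalent.*

*(i) There is a nonnegative unbiased local estimator of $\mu_p$.*

*(ii) There is a nonnegative strongly unbiased local estimator of $\mu_p$.*

*(iii) $N\ge 2p-2$, or $(p,N)=(4,5)$.*

Thus the minimal windows for $p=2,4,6,8,10,\dots$ have lengths $2,5,10,14,18,\dots$. In particular, no nonnegative unbiased estimator of $\mu_4$ can be based on the four observations in (1.2).

Let $e_k$ denote the $k$-th elementary symmetric polynomial. For $N\ge p+1$ we put

$$H_{N,p}(y)=\sum_{i=1}^N e_p(y_i-y_j:\ j\ne i),\qquad U_{N,p}=\frac{H_{N,p}}{N\binom{N-1}{p}}. \tag{2.1}$$

Given $\epsilon_i$, a product of $p$ differences $Y_i-Y_j$ with distinct $j\neq i$ has expectation $\epsilon_i^p$. Hence $U_{N,p}$ is strongly unbiased, with $c_i=1/N$. It is the classical symmetric unbiased estimator of the $p$-th central moment, and theorem 2.1 rests on the following inequality for it.

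**Theorem 2.2** *Let $p\ge2$ be even and $N\ge p+1$. Then $H_{N,p}\ge0$ on $\mathbb R^N$ if and only if $N\ge2p-2$ or $(p,N)=(4,5)$. If $N\ge 2p-1$, then $H_{N,p}(y)>0$ for every nonconstant $y$.*

For $f(t)=\prod_j(t-y_j)$ and $k=N-p$ we have $f^{(k)}(y_i)=k!\,e_p(y_i-y_j:j\ne i)$. So the theorem can be restated in terms of polynomials.

**Corollary 2.1** *Let $1\le k\le N-2$ with $N-k$ even. The inequality*

$$\sum_{i=1}^N f^{(k)}(y_i)\ge0$$

*holds for all monic polynomials $f$ of degree $N$ with real zeros $y_1,\dots,y_N$ if and only if $N\le 2k+2$ or $(N,k)=(5,1)$.*

The case $k=1$ is (1.3). For $N\ge 2p-2$ we prove the theorem by showing that $H_{N,p}$ cannot increase when the largest and the smallest observations are moved towards each other with the mean kept fixed.

## 3 Regression functions with a trend

### 3.1 Polynomials of arbitrary degree

Let $N(p,d)$ be the smallest $N$ for which $\mu_p$ has a nonnegative strongly unbiased local estimator under (A1) and (A2).

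**Theorem 3.1** *There is an absolute constant $C$ such that, for all even $p\ge2$ and all $d\ge0$,*

$$\frac{(d+1)p}{176}\le N(p,d)\le C(d+1)p .$$

The simplest strongly unbiased estimator multiplies $p$ residuals of one observation, taken from interpolating polynomials on disjoint blocks. It needs $(d+1)p+1$ observations. A window longer by a bounded factor thus suffices to gain nonnegativity, uniformly in $p$ and $d$.

### 3.2 The fourth moment under a linear trend

In the setting of (1.2) there is an explicit solution.

**Theorem 3.2** *Assume (A1) and (A2) with $d=1$. For $N=6$ and $r_j=Y_j-\bar Y$, the statistic*

$$\frac{9}{2072}\Big(3(r_6^2-r_1^2)+5(r_5^2-r_2^2)+15(r_4^2-r_3^2)\Big)^2 \tag{3.1}$$

*is unbiased for $\mu_4$. For $N\le5$, no nonnegative polynomial in the observations is unbiased for $\mu_4$.*

### 3.3 Arbitrary designs

We now replace (A2) by the assumption that $EY$ lies in a known subspace $V$ of $\mathbb R^N$. This covers multivariate local polynomials, splines and series regression. Let $P$ be the orthogonal projection onto $V$.

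**Theorem 3.3** *Assume (A1) and $EY\in V$, and let $p\ge2$ be even. If $\max_iP_{ii}\le 1/(5p^2)$, then there is a nonnegative form $G$ of degree $p$ such that, for all such means and errors,*

$$E\,G(Y-PY)=\sum_{i=1}^N\mu_p(x_i).$$

The condition involves neither $N$ nor the dimension of $V$.

## 4 Bootstrap distributions with unbiased moments

Let $\mathcal S$ be a finite nonempty set of integers $\ge2$. We call $\mathcal S$ *reproducible* if, for some $N$, there are unbiased local estimators $T_j$ of $\mu_j$, $j\in\mathcal S$, with the following property: for every $y\in\mathbb R^N$, some distribution with mean zero has $j$-th moment $T_j(y)$ for all $j\in \mathcal S$.

**Theorem 4.1** *Assume (A1) and (A2) with $d=0$. Then $\mathcal S$ is reproducible if and only if all its elements, except possibly the smallest one, are odd. The condition is necessary for every $d$.*

So the moments of orders 2 and 3, which the wild bootstrap matches, can be reproduced exactly. So can each single even moment. The set $\{2,3,4\}$ of the moment-oriented bootstrap cannot. Since $N$ is arbitrary, kernel smoothing with weights that sum to one does not remove this obstruction.

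## 5 Discussion

1. Smoothing a nonnegative local estimator with a nonnegative kernel gives a nonnegative estimator of the function $\mu_p(\cdot)$. For $p=4$, (3.1) can replace $\tilde\mu_4$ at the price of two more observations. Like $\tilde\mu_4$, it is unbiased but not strongly unbiased.

2. Theorem 4.1 concerns exact unbiasedness together with existence for every sample. It does not conflict with the asymptotic results of Sommerfeld (1997).

3. The constants in theorem 3.1 are not optimized, and our $C$ is large. The lower bound uses strong unbiasedness. For merely unbiased estimators we have only the lower bound of theorem 2.1.

4. We have not found the best leverage bound in theorem 3.3. By theorem 2.1 it cannot be raised to $1/(2p-3)$ when $p\ge6$, so a gap between the orders $p^{-2}$ and $p^{-1}$ remains. We also do not know whether a nonpolynomial five-point estimator exists in theorem 3.2.

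## 6 Proofs

**Proof of theorem 2.2:** For $p=2$, lemma 7.1 shows that $U_{N,2}$ is the sample variance. So let $p\ge4$, and write $H=H_{N,p}$ and $\partial_i=\partial/\partial y_i$.

*Part I ($N\ge2p-2$).* We claim that

$$(\partial_N-\partial_1)H(y)\ge0\qquad\text{if } y_1=\min_jy_j<\max_j y_j=y_N, \tag{6.1}$$

with strict inequality if $N\ge2p-1$. By translation invariance and homogeneity we may assume $y_1=0$ and $y_N=1$. Let $I=\{2,\dots,N-1\}$ and

$$a_k=e_k(1-y_j:j\in I),\qquad b_k=e_k(y_j:j\in I),\qquad E_k^i=e_k(y_i-y_j:j\in I\setminus\{i\}).$$

The derivative of $e_k$ in one argument is $e_{k-1}$ of the other arguments. If there are $M$ arguments, these derivatives add up to $(M-k+1)e_{k-1}$. Since $p-1$ is odd, we obtain

$$\partial_NH=(N-p)(a_{p-1}+a_{p-2})+b_{p-1}-\sum_{i\in I}\big(E^i_{p-1}+y_iE^i_{p-2}\big),$$

$$\partial_1H=-(N-p)(b_{p-1}+b_{p-2})-a_{p-1}-\sum_{i\in I}\big(E^i_{p-1}+(y_i-1)E^i_{p-2}\big).$$

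Therefore

$$(\partial_N-\partial_1)H=(N-p+1)(a_{p-1}+b_{p-1})+(N-p)(a_{p-2}+b_{p-2})-\sum_{i\in I}E^i_{p-2}. \tag{6.2}$$

We apply lemma 7.2 with $q=p-2$ and $M=N-3$. Its condition $M\ge2q-1$ is precisely $N\ge2p-2$. It gives

$$E^i_{p-2}\le e_{p-2}(1-y_j:j\in I\setminus\{i\})+e_{p-2}(y_j:j\in I\setminus\{i\}).$$

The right-hand sides add up to $(N-p)(a_{p-2}+b_{p-2})$. Hence (6.2) is at least $(N-p+1)(a_{p-1}+b_{p-1})\ge0$.

If $N\ge2p-1$, then $I$ has at least $2p-3$ elements. So at least $p-1$ of the $y_j$, $j\in I$, are positive, or at least $p-1$ of them are smaller than one. Then $a_{p-1}+b_{p-1}>0$, and the claim is proved.

Now let $y$ be nonconstant, and let its maximum and minimum have multiplicities $\alpha$ and $\beta$. Move all maximal coordinates down with speed $1/\alpha$ and all minimal ones up with speed $1/\beta$, until the number of distinct values drops. By the symmetry of $H$, its derivative along this path is the negative of the expression in (6.1). After finitely many such steps we reach a constant vector, where $H=0$. Thus $H(y)\ge0$, with strict inequality if $N\ge2p-1$.

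*Part II ($p=4$, $N=5$).* This is the Olympiad argument. Let $y_1\ge\dots\ge y_5$. The first two terms of (1.3) add up to

$$(y_1-y_2)\Big(\prod_{j\ge3}(y_1-y_j)-\prod_{j\ge3}(y_2-y_j)\Big)\ge0 .$$

The last two terms are treated in the same way. The third is a product of two nonpositive and two nonnegative factors.

*Part III ($p\ge6$, $p+1\le N\le2p-3$).* By lemma 7.1, $U_{2p-3,p}$ is the average of $U_{N,p}$ over all subsamples of size $N$. So it suffices to treat $N=2p-3$.

Let $y$ consist of $p-2$ zeros, $p-2$ ones and a number $t$. Each of the zeros and ones differs from at most $p-1$ other coordinates, so its term in (2.1) vanishes. The remaining term is

$$H(y)=\frac1{(p-4)!}\,\frac{d^{p-4}}{dt^{p-4}}\Big(t^{p-2}(t-1)^{p-2}\Big).$$

This is a nonzero polynomial in $t$. Its integral over $[0,1]$ vanishes because $p-4\ge1$. Hence it takes negative values. □

**Proof of theorem 2.1:** Statement (iii) implies (ii) by theorem 2.2 and, for $(p,N)=(2,2)$, by the use of $(Y_1-Y_2)^2/2$. Clearly (ii) implies (i).

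An estimator for one window also serves for every longer window. To derive (iii) from (i), we therefore only have to exclude three cases.

- Let $p\ge6$ and $N=2p-3$. By lemma 7.1, the symmetrization of a nonnegative unbiased estimator would be $U_{N,p}$, which takes negative values.
- Let $p=N=4$. For Bernoulli observations with mean $\theta$ we have $ET=\sum_k t_k\theta^k(1-\theta)^{4-k}$ with $t_k\ge0$. On the other hand,
$$\mu_4=\theta(1-\theta)^3-\theta^2(1-\theta)^2+\theta^3(1-\theta),$$
which forces $t_2=-1$.
- Let $p=2$ and $N=1$. Degenerate errors force $T\equiv0$. □

**Proof of theorem 3.1:** *Part I (lower bound).* Identify $x_j$ with $j$. Let $T\ge0$ be strongly unbiased, and choose $i$ such that $c_i$ is maximal. Then $c_i>0$. Let $\mathbf 1_i$ be the $i$-th unit vector.

Fix a polynomial $m$ of degree at most $d$, identified with its vector of values, and put $\chi(t)=T(m+t\mathbf 1_i)-c_it^p$. Let $\epsilon_i$ have the centred distribution on two points $a>0>-b$, and let all other errors vanish. Strong unbiasedness gives $b\chi(a)+a\chi(-b)=0$. Thus $\chi(t)/t$ is constant for $t\neq0$. The constant is zero because $T\ge0$, so

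$$T(m+t\mathbf 1_i)=c_it^p\qquad(t\ne0). \tag{6.3}$$

Let $r=2\lfloor d/4\rfloor+1$, so that $r\ge(d+1)/4$, and put

$$g(x)=\Big(\frac{\sin(r\arcsin s)}{rs}\Big)^2,\qquad s=\frac{x-i}N .$$

Since $r$ is odd, $g$ is a polynomial of degree $2(r-1)\le d$. It satisfies $g(i)=1$ and $0\le g(j)\le\min\{1,N^2/(r^2(j-i)^2)\}$ for $j\ne i$. Comparison with an integral gives

$$\sigma:=\sum_{j=1}^Ng(j)\le1+4N/r. \tag{6.4}$$

Now take $m=0$. Let $\epsilon_j$ equal $-g(j)$ with probability $1/(1+g(j))$, and $1$ otherwise. These errors are centred and bounded by one, so $\mu_p(x_j)\le\mu_2(x_j)=g(j)$. The event $Y=-g+2\cdot\mathbf 1_i$ has probability $\prod_j(1+g(j))^{-1}\ge e^{-\sigma}$. By (6.3) and $T\ge0$,

$$c_i2^pe^{-\sigma}\le ET\le c_i\sigma .$$

Hence $2^p\le\sigma e^\sigma\le e^{2\sigma-1}$, and $\sigma-1\ge(p\log2-1)/2\ge p/11$. Together with (6.4) this yields $N\ge rp/44\ge(d+1)p/176$.

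*Part II (upper bound).* For $p=2$, a normalized squared difference of order $d+1$ uses $d+2$ observations. So let $p\ge4$.

We apply lemma 7.5 with $D=d+1$ and $K=\kappa p+1$, where $\kappa=\lceil(96\Lambda)^4\rceil$. It provides a window of $N\le C(d+1)p$ equidistant points $u_i$, classes $B_l$ and matrices $A_l$. After an affine change of variable we may assume $x_i=u_i$.

Put $w_i=e^{-u_i^2/2}$ and $Z_i=w_iY_i$. For $i\in B_k$ define

$$T_i=\binom{K-1}{p}^{-1}e_p\big(Z_i-(A_lZ)_i:\ l\ne k\big),\qquad\text{and let}\qquad T=\frac{\sum_iT_i}{\sum_iw_i^p}.$$

By (a) and (b) of the lemma, the variables $Z_i$ and $(A_lZ)_i$, $l\ne k$, are independent and have the same mean. Thus $ET_i=w_i^p\mu_p(x_i)$, and $T$ is strongly unbiased.

It remains to show that $T\ge0$. Let

$$\bar A=K^{-1}\sum_lA_l,\qquad r=Z-\bar AZ,\qquad \Delta^{l}=(A_l-\bar A)Z .$$

By (c) we have $(A_l-\bar A)\bar A=0$, so $\Delta^l=(A_l-\bar A)r$. Hence $b_i:=\max_l|\Delta_i^l|\le2\max_l|(A_lr)_i|$, and (d) gives

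$$\sum_ib_i^p\le K(2\Lambda)^p\sum_ir_i^p. \tag{6.5}$$

We have $Z_i-(A_lZ)_i=r_i-\Delta^l_i$ and $|\sum_{l\ne k}\Delta_i^l|=|\Delta_i^k|\le b_i$. By lemma 7.3, $T_i$ is therefore a product of $p$ factors $r_i-\rho$, with real numbers $\rho$ such that $|\rho|\le s_i:=3b_i/\sqrt\kappa$.

If $|r_i|\ge2s_i$, then $T_i\ge(r_i/2)^p$, because $p$ is even. Otherwise $T_i\ge-(3s_i)^p$ and $(r_i/2)^p\le s_i^p$. In both cases $T_i\ge(r_i/2)^p-(4s_i)^p$. By (6.5),

$$\sum_iT_i\ge2^{-p}\Big(1-K\big(48\Lambda/\sqrt\kappa\big)^p\Big)\sum_ir_i^p .$$

Since $p\ge4$, we have $K\le2\kappa p\le2^p\kappa^{p/4}$. The bracket is thus at least $1-(96\Lambda\kappa^{-1/4})^p\ge0$. □

**Proof of theorem 3.2:** Put $\gamma=(-3,-5,-15,15,5,3)$, $v=(-5,-3,-1,1,3,5)$ and $Q=\sum_j\gamma_jr_j^2$. We have $\gamma_jv_j=15$ for all $j$. Adding a constant and $\beta v$ to $Y$ therefore changes $Q$ by

$$30\beta\sum_jr_j+15\beta^2\sum_jv_j=0.$$

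So we may assume $m=0$.

Write $m_k=\frac16\sum_jr_j^k$. Since $\sum\gamma_j=0$ and $\sum\gamma_j^2=518$, the average of $Q^2$ over all permutations of the observations is

$$\frac{518}5\sum_j(r_j^2-m_2)^2=\frac{6\cdot518}5(m_4-m_2^2).$$

For six identically distributed errors, the usual formulas for sample moments read

$$Em_4=\tfrac5{216}(21\mu_4+27\mu_2^2),\qquad Em_2^2=\tfrac5{216}(5\mu_4+27\mu_2^2).$$

Hence $EQ^2=\frac{2072}9\mu_4$.

Now suppose that $T\ge0$ is an unbiased polynomial estimator with $N=5$. For every linear trend $\ell$, the statistic $y\mapsto T(y+\ell)$ is unbiased for $d=0$. By lemma 7.1 its symmetrization is $U_{5,4}$, so

$$0\le T(y+\ell)\le120\,U_{5,4}(y).$$

A bounded polynomial is constant, so $T(y+\ell)$ does not depend on $\ell$. The bound $0\le T(y)\le \mathrm{const}\,|y|^4$ shows that $T$ is a form of degree four. Thus $T$ is a nonnegative quartic form in the three second differences.

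Every nonnegative ternary quartic form is a sum of squares of quadratic forms (Hilbert, 1888). The symmetrization $U_{5,4}$ would then be such a sum as well. But Lax & Lax (1978) proved that the form (1.3) with $N=5$ is not a sum of squares of quadratic forms. □

**Proof of theorem 3.3:** Let $\eta=1/(5p^2)$. Then $|P_{jk}|\le\eta$ and $\sum_kP_{jk}^2\le\eta$.

Call a tuple $\mathbf j=(j_1,\dots,j_p)$ *repeated* if each of its values occurs at least twice. Let $\mathcal A$ be the space of real arrays $G=(G_{\mathbf j})$ supported on repeated tuples. We put

$$G(y)=\sum_{\mathbf j}G_{\mathbf j}\,y_{j_1}\cdots y_{j_p},\qquad \|G\|=\max_{l,k}\sum_{\mathbf j:\,j_l=k}|G_{\mathbf j}| .$$

By the inequality of the arithmetic and geometric means,

$$|G(y)|\le\|G\|\sum_ky_k^p. \tag{6.6}$$

Define $L:\mathcal A\to\mathcal A$ by

$$(LG)_{\mathbf k}=\sum_{\mathbf j}G_{\mathbf j}\prod_{l=1}^p(\delta_{j_lk_l}-P_{j_lk_l})\qquad(\mathbf k\text{ repeated}).$$

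A monomial in the errors has mean zero unless its tuple is repeated. Hence $EG(Y-PY)=E(LG)(\epsilon)$.

We show below that $\|LG-G\|\le\|G\|/2$. Given this, let $G_0\in\mathcal A$ be the diagonal array with $G_0(y)=\sum y_k^p$. It has norm one. The Neumann series yields $G$ with $LG=G_0$ and $\|G-G_0\|\le1$. This $G$ has the required expectation, and it is nonnegative by (6.6).

To bound $LG-G$, expand the product. Each term of the difference belongs to a nonempty set $A$ of positions at which the factor $P$ is chosen. A *pattern* consists of such a set $A$, a partition of $A$ into blocks, and a partner outside $A$ for each block of size one. We say that $\mathbf k$ *fits* the pattern if it is constant on each block and has the same value at each singleton and its partner.

For each $A$, a repeated $\mathbf k$ fits at least one pattern: partition $A$ according to the values $k_l$. Therefore $|(LG-G)_{\mathbf k}|\le\sum_\pi G^\pi_{\mathbf k}$, where the sum runs over all patterns and

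$$G^\pi_{\mathbf k}=1\{\mathbf k\text{ fits }\pi\}\sum_{\mathbf j}|G_{\mathbf j}|\prod_{l\notin A}\delta_{j_lk_l}\prod_{l\in A}|P_{j_lk_l}| .$$

Give a singleton the weight $\eta$ and a block of size $s\ge2$ the weight $\eta^{s-1}$. Let $w(\pi)$ be the product of the weights. If $a$ and $b$ are two positions in a block $B$ of size $s\ge2$, then

$$\prod_{l\in B}|P_{j_lk}|\le\tfrac12\eta^{s-2}\big(P_{j_ak}^2+P_{j_bk}^2\big). \tag{6.7}$$

So, for fixed $\mathbf j$, summing over the value of a block contributes at most its weight.

Now fix $l$ and $k$, and sum $G^\pi_{\mathbf k}$ over all $\mathbf k$ with $k_l=k$.

- If $l\notin A$, or if $l$ is a singleton, then one fixed coordinate of $\mathbf j$ must equal $k$. The sum is at most $w(\pi)\|G\|$.
- If $l$ lies in a larger block, the same bound follows from (6.7) and $\sum_{\mathbf j}|G_{\mathbf j}|P_{j_ak}^2\le\eta\|G\|$.

Finally,

$$\sum_\pi w(\pi)\le\exp\Big(p(p-1)\eta+\sum_{s\ge2}\binom ps\eta^{s-1}\Big)-1\le e^{2p^2\eta}-1=e^{2/5}-1<\tfrac12 .\qquad\square$$

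**Proof of theorem 4.1:** *Necessity.* Suppose that $\mathcal S$ is reproducible and contains $j<p$ with $p$ even. Put

$$c=\sup\{E\xi^j:\ E\xi=0,\ E\xi^p\le1\}.$$

Then $0<c\le1$. By tightness and uniform integrability the supremum is attained, and by scaling a maximizer has $E\xi^p=1$. Finitely many moments of a distribution can always be matched by a distribution with finite support (Richter, 1957). So we may take $\xi$ to have finite support.

Since $T_j(y)$ and $T_p(y)$ are moments of a centred distribution, $T_j\le cT_p^{j/p}$ everywhere. If $m=0$ and the errors are distributed as $\xi$, then

$$c=ET_j\le c\,ET_p^{j/p}\le c\,(ET_p)^{j/p}=c .$$

Strict concavity forces $T_p=1$ almost surely. But with positive probability all observations are equal. At constant vectors $T_p=0$, by unbiasedness for degenerate errors. This is a contradiction.

*Sufficiency.* Let $p=\min\mathcal S$, choose $N\ge\max\{2p-1,\ \max\mathcal S+1\}$, and put $T_j=U_{N,j}$. For constant $y$ we use the point mass at zero.

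Let $y$ be nonconstant, and let $\mathcal K$ be the convex hull of the curve $t\mapsto(t,(t^j)_{j\in\mathcal S})$. We have to show that $z=(0,(T_j(y))_{j\in\mathcal S})$ lies in $\mathcal K$.

An affine function that is nonnegative on the curve gives a nonnegative polynomial in $t$, which cannot have odd degree. If $p$ is odd, the function is therefore constant, and the closure of $\mathcal K$ is the whole space. If $p$ is even, the polynomial has the form $\alpha_0+\alpha_1t+\alpha_pt^p$ with $\alpha_p\ge0$. In this case the closure contains all points with $z_p\ge z_1^p$, and $T_p(y)>0$ by theorem 2.2.

In both cases $z$ is an interior point of the closure of the convex set $\mathcal K$. Hence $z\in\mathcal K$. □

## 7 Some technical lemmas

The first lemma is due to Halmos (1946).

**Lemma 7.1** *If two statistics have the same expectation for all independent, identically distributed samples with finite support, then their averages over all permutations of the arguments coincide.*

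**Proof:** Consider the distributions on a fixed finite set. The expectation of the difference is a homogeneous polynomial in the probabilities. Its coefficients are positive multiples of the values of the symmetrized difference. It vanishes on the simplex, hence identically. □

The next proof uses Sonin's method for bounding Jacobi polynomials (Szegő, 1975, sections 7.31 and 7.32). We give it in full because our parameters leave the range of orthogonality.

**Lemma 7.2** *Let $q\ge1$, $M\ge2q-1$ and $t,z_1,\dots,z_M\in[0,1]$. Then*

$$e_q(t-z_1,\dots,t-z_M)\le e_q(z_1,\dots,z_M)+e_q(1-z_1,\dots,1-z_M).$$

**Proof:** Both sides are affine in each $z_j$. So we may assume that $a$ of the $z_j$ equal zero and the others equal one. With $k=M-q$ and $f(t)=t^a(t-1)^{M-a}$, the left side is $w(t)=f^{(k)}(t)/k!$. The right side is $|w(0)|+|w(1)|$.

Differentiating the identity $t(t-1)f'=(Mt-a)f$ exactly $k+1$ times gives

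$$t(1-t)w''+\big((M-2k-2)t+k+1-a\big)w'+\lambda w=0,\qquad\lambda=(k+1)q>0 .$$

Hence $W=w^2+t(1-t)w'^2/\lambda$ satisfies

$$\lambda W'=\big(2(M-2q+1)t+2a-2k-1\big)\,w'^2 .$$

Since $M\ge2q-1$, the bracket is nondecreasing in $t$. So $W$ attains its maximum over $[0,1]$ at an endpoint, where $W=w^2$. It follows that $|w(t)|\le\max\{|w(0)|,|w(1)|\}$. □

The following lemma is an instance of the barrier method of Batson, Spielman & Srivastava (2012). Its application to repeated derivatives is in Ravichandran (2016, section 3), who attributes the bound to Marcus.

**Lemma 7.3** *Let $M>p\ge1$, and let $\Delta_1,\dots,\Delta_M$ be real numbers with $|\Delta_l|\le b$ and $|\sum_l\Delta_l|\le b$. Then the monic polynomial $\binom Mp^{-1}e_p(t-\Delta_1,\dots,t-\Delta_M)$ has only real zeros, and their moduli are at most $3b\sqrt{p/M}$.*

**Proof:** We may assume $b=1$. The polynomial is a multiple of the $(M-p)$-th derivative of $\prod_l(t-\Delta_l)$, so its zeros are real.

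Suppose that a polynomial $f$ of degree at least two has only real zeros $\rho_l<t$, and that $f'(t)/f(t)\le\varphi$. Then $s=t-1/\varphi$ exceeds all $\rho_l$. The positive numbers $a_l=1/(\varphi(s-\rho_l))$ satisfy $\sum a_l/(1+a_l)\le1$. The Cauchy–Schwarz inequality gives $(\sum a_l)^2\le\sum a_l(1+a_l)$, which means that $f''(s)/f'(s)\le\varphi$. So the hypothesis passes from $(f,t)$ to $(f',s)$.

For $t>1$ we have $1/(t-\Delta_l)\le(t+\Delta_l)/(t^2-1)$. We can therefore start with $\varphi=(Mt+1)/(t^2-1)$. After $M-p$ steps, all zeros lie below

$$t-\frac{M-p}\varphi=\frac{pt^2+t+M-p}{Mt+1}\le\frac{pt}M+\frac1M+\frac1t .$$

Take $t=\sqrt{M/p}$. The lower bound follows by changing signs. □

Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite functions, and let $\mathcal H_D$ be the span of the first $D$ of them. This space consists of the polynomials of degree less than $D$, multiplied by $e^{-u^2/2}$. Put

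$$\Phi(u,v)=\sum_k\phi_k\psi_k(u)\psi_k(v),\qquad\phi_k=\min\{1,(2-k/D)_+\}.$$

The operator with this kernel is the identity on $\mathcal H_D$. Bounds of the following kind go back to Freud (1977).

**Lemma 7.4** *There is an absolute constant $C_0\ge1$ such that, for all $D\ge1$, all $v$ and all $f\in\mathcal H_D$,*

$$\|\Phi(\cdot,v)\|_1\le C_0,\qquad\max\{\|f'\|_1,\|uf\|_1\}\le C_0\sqrt D\,\|f\|_1 .$$

**Proof:** Let $X$ be multiplication by $u$, and let $\partial$ be differentiation. Recall that

$$X\psi_k=\sqrt{k/2}\,\psi_{k-1}+\sqrt{(k+1)/2}\,\psi_{k+1},\qquad\partial\psi_k=\sqrt{k/2}\,\psi_{k-1}-\sqrt{(k+1)/2}\,\psi_{k+1}.$$

Both operators have $L_2$-norm at most $\sqrt{2L}$ on $\mathcal H_L$. Thus $\|f\|_\infty^2\le\|f\|_2\|f'\|_2\le\sqrt{2L}\|f\|_2^2$ on that space. It follows that an operator $S$ with kernel in $\mathcal H_L\otimes\mathcal H_L$ satisfies $\|S(\cdot,v)\|_2\le(2L)^{1/4}\|S\|$.

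Let $S$ be one of $\Phi$, $X\Phi$ and $\partial\Phi$, and let $L=2D+2$. The commutator $[X,S]$ has the kernel $(u-v)S(u,v)$, which also lies in $\mathcal H_L\otimes\mathcal H_L$. Carlson's inequality $\|g\|_1^2\le2\pi\|g\|_2\|(\cdot-v)g\|_2$ gives

$$\|S(\cdot,v)\|_1^2\le2\pi\sqrt{2L}\,\|S\|\,\|[X,S]\|. \tag{7.1}$$

In the Hermite basis, $[X,\Phi]$ has two nonzero diagonals, with entries of modulus $\sqrt{(k+1)/2}\,|\phi_k-\phi_{k+1}|\le D^{-1/2}$. Thus $\|[X,\Phi]\|\le2D^{-1/2}$. As $\|\Phi\|\le1$, the first assertion follows from (7.1).

The operators $X\Phi$ and $\partial\Phi$ have norm $O(\sqrt D)$. Their commutators with $X$ are $X[X,\Phi]$ and $\partial[X,\Phi]-\Phi$, which have norm $O(1)$. By (7.1), both map $L_1$ to $L_1$ with norm $O(\sqrt D)$. Since $\Phi f=f$, this is the second assertion. □

In the last lemma we derive a quadrature rule from a sampling inequality by duality, as in Mhaskar, Narcowich & Ward (2001).

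**Lemma 7.5** *There are absolute constants $C_1,\Lambda\ge1$ with the following property. For all $D,K\ge1$ there are equidistant points $u_1<\dots<u_N$, with $N\le C_1DK$, and $N\times N$ matrices $A_1,\dots,A_K$ such that*

*(a) $A_lz$ depends only on the coordinates in $B_l=\{j:j\equiv l \bmod K\}$;*

*(b) $A_lz=z$ if $z_j=f(u_j)$ with $f\in\mathcal H_D$;*

*(c) $A_lA_k$ does not depend on $l$;*

*(d) $\sum_l\|A_lz\|_p^p\le K\Lambda^p\|z\|_p^p$ for all $z$ and all $p\ge1$.*

**Proof:** Let $\mathcal G=\{f(\sqrt2\,\cdot):f\in\mathcal H_{4D}\}$. This space contains all products of two elements of $\mathcal H_{2D}$. Put $\omega=3C_0\sqrt D$. By lemma 7.4, every $F$ in $\mathcal G$ or in $\mathcal H_{2D}$ satisfies

$$\max\{\|F'\|_1,\|uF\|_1\}\le\omega\|F\|_1 .$$

Choose $R=4\omega$, $J=\lceil32\omega^2\rceil$ and $\delta=2R/J$, so that $\delta\le1/(4\omega)$. Let $N=JK$ and $u_j=-R+(j-\frac12)\delta/K$. Each of the $J$ consecutive cells of length $\delta$ in $[-R,R]$ contains exactly one point of each class $B_l$. Therefore, for such $F$,

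$$\Big|\,\delta\sum_{j\in B_l}|F(u_j)|-\|F\|_1\Big|\le\delta\|F'\|_1+\frac{\|uF\|_1}R\le\frac12\|F\|_1. \tag{7.2}$$

In particular, $|\int F|\le2\delta\sum_{j\in B_l}|F(u_j)|$ on $\mathcal G$. By the Hahn–Banach theorem there are numbers $\lambda_j$ with $|\lambda_j|\le2\delta$ such that

$$\sum_{j\in B_l}\lambda_jF(u_j)=\int F\qquad(F\in\mathcal G,\ 1\le l\le K).$$

Define $(A_l)_{ij}=\lambda_j\Phi(u_i,u_j)1\{j\in B_l\}$. Then (a) holds. For $g\in\mathcal H_{2D}$, the quadrature rule shows that $A_l$ maps the vector of values of $g$ to that of $\Phi g$, whatever $l$ is. This proves (b). It also proves (c), since $A_kz$ is the vector of values of an element of $\mathcal H_{2D}$.

Put $\Lambda=3C_0$. By (7.2) and lemma 7.4, the absolute row sums of $A_l$ are at most $\Lambda$, and its absolute column sums are at most $K\Lambda$. Hölder's inequality gives $\|A_lz\|_p^p\le K\Lambda^p\sum_{j\in B_l}|z_j|^p$. Summation over $l$ proves (d). □

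## References

Batson, J., Spielman, D. A. & Srivastava, N. (2012). Twice-Ramanujan Sparsifiers. *SIAM J. Comput.* **41**, 1704-1721.

Ben-Moshe, D. & Genesove, D. (2026). Unbiased Estimation of Central Moments in Unbalanced Two- and Three-Level Models. arXiv:2602.03469.

Bunke, O. (1997). Bootstrapping in Heteroscedastic Regression Situations. *Discussion Paper*, Sonderforschungsbereich 373, Humboldt University, Berlin.

Freud, G. (1977). On Markov-Bernstein-Type Inequalities and Their Applications. *J. Approx. Theory* **19**, 22-37.

Halmos, P. R. (1946). The Theory of Unbiased Estimation. *Ann. Math. Statist.* **17**, 34-43.

Heffernan, P. M. (1997). Unbiased Estimation of Central Moments by Using U-statistics. *J. Roy. Statist. Soc. B* **59**, 861-863.

Hilbert, D. (1888). Über die Darstellung definiter Formen als Summe von Formenquadraten. *Math. Ann.* **32**, 342-350.

Hoeffding, W. (1984). Range Preserving Unbiased Estimators in the Multinomial Case. *J. Amer. Statist. Assoc.* **79**, 712-714.

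Jacob, P. E. & Thiery, A. H. (2015). On Nonnegative Unbiased Estimators. *Ann. Statist.* **43**, 769-784.

Kline, P., Saggio, R. & Sølvsten, M. (2020). Leave-Out Estimation of Variance Components. *Econometrica* **88**, 1859-1898.

LaMotte, L. R. (1973). On Non-negative Quadratic Unbiased Estimation of Variance Components. *J. Amer. Statist. Assoc.* **68**, 728-730.

Lax, A. & Lax, P. D. (1978). On Sums of Squares. *Linear Algebra Appl.* **20**, 71-75.

Mhaskar, H. N., Narcowich, F. J. & Ward, J. D. (2001). Spherical Marcinkiewicz-Zygmund Inequalities and Positive Quadrature. *Math. Comp.* **70**, 1113-1130.

Ravichandran, M. (2016). Principal Submatrices, Restricted Invertibility and a Quantitative Gauss-Lucas Theorem. arXiv:1609.04187.

Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Deutsch. Ges. Versicherungsmath.* **3**, 147-162.

Saunderson, J., Chandrasekaran, V., Parrilo, P. A. & Willsky, A. S. (2012). Diagonal and Low-Rank Matrix Decompositions, Correlation Matrices, and Ellipsoid Fitting. *SIAM J. Matrix Anal. Appl.* **33**, 1395-1416.

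Sommerfeld, V. (1997). Wild Bootstrap Versus Moment-Oriented Bootstrap. *Discussion Paper*, Sonderforschungsbereich 373, Humboldt University, Berlin.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society, Providence.
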